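# Learning Deterministic $k$-Layered Regular Expressions from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bex, Gelade, Neven and Vansummeren proved that deterministic regular expressions with at most $k$ occurrences of each symbol can be learned from positive data, in time exponential in $k$ and in the alphabet size. We replace their bound on the number of occurrences by a weaker condition on how the occurrences are nested. The resulting *$k$-layered* expressions include all $k$-occurrence expressions, and for $k\ge2$ they may repeat a symbol arbitrarily often. Given $k$, our algorithm learns the languages of deterministic $k$-layered expressions in time polynomial in the sample, with an exponent independent of $k$. Its output is a deterministic expression, stored with shared subexpressions, that need not itself be $k$-layered. For fixed $k$, a target with $m$ symbol occurrences has a characteristic sample of size $O(m^{3k+5})$. This exponent is optimal up to an additive constant: for fixed $k\geq4$, every learner needs size $\Omega(m^{3k-9})$ on some targets. Without determinism, even $11$-occurrence expressions require exponentially large samples.

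## 1. Introduction

A schema for a collection of XML documents describes the admissible children of each element by a regular expression. Both DTDs and XML Schema insist that this expression be deterministic. When a schema has to be recovered from the documents, only admissible sequences of children are observed. The underlying task is thus to learn a deterministic expression from positive examples.

Bex, Gelade, Neven and Vansummeren [4] showed that no algorithm does this for all deterministic expressions. Their main positive result [4, Theorem 3.1] concerns *$k$-OREs*, the expressions in which no symbol occurs more than $k$ times. It states that deterministic $k$-OREs are learnable for each $k$, in time exponential in $k$ and in the alphabet size. The proof lists the finitely many $k$-ORE languages over the alphabet of the sample, and it gives no polynomial bound on the data required.

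In this article we learn a class that contains infinitely many languages over each nonempty alphabet. We do so in polynomial time, and we determine the amount of data required up to an additive constant in the exponent.

### 1.1 Problem setting

An *expression* is $\emptyset$, or $\varepsilon$, or is built from symbols using $r?$, $r^+$, and sums and products of two or more operands. Inner occurrences of $\emptyset$ and $\varepsilon$ can always be eliminated without adding symbols or losing determinism. We write $r^*$ for $(r^+)?$, and let a set of symbols stand for their sum. An expression is *nullable* if it accepts $\varepsilon$. A $1$-ORE is also called a *SORE*.

The occurrences of symbols in $r$ are its *positions*. For a subexpression $e$, that is, a node of the syntax tree, $\mathrm{pos}(e)$ is the set of its positions. Those that can begin and end a word of $e$ form $\mathrm{first}(e)$ and $\mathrm{last}(e)$.

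The *Glushkov automaton* of $r$ has an initial state $\mathit{src}$ and one state per position. It has transitions from $\mathit{src}$ to $\mathrm{first}(r)$, and from each position to those that can follow it. A transition reads the symbol of its target. The final states are those in $\mathrm{last}(r)$, together with $\mathit{src}$ if $r$ is nullable. The expression is *deterministic* if this automaton is [6].

A *sample* $S$ is a finite set of words. Its alphabet is $\Sigma(S)$ and its *size* is $\|S\|=\sum_{w\in S}(|w|+1)$.

**Definition 1.1.** An algorithm $M$ *learns* a class $\mathcal R$ of expressions if $S\subseteq L(M(S))$ for all samples $S$, and each $r\in\mathcal R$ has a *characteristic sample* $S_r\subseteq L(r)$ such that $L(M(S))=L(r)$ whenever $S_r\subseteq S\subseteq L(r)$. It is *proper* if its outputs belong to $\mathcal R$.

The definition in [4] includes properness. We will state our results for both versions.

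**Definition 1.2.** An edge of the syntax tree from $e$ to an operand $f$ is *guarded* if $e$ is a product and some operand to the left of $f$ is not nullable.

Let $p$ be a position with symbol $a$. Cut the path from the root to $p$ just above each guarded edge, and call the pieces *layers*. An edge from $e$ to $f$ on this path is a *fork* if $a$ also occurs in $e$ outside $f$. The expression is *$k$-layered* if, for every position $p$, fewer than $k$ layers contain a fork.

Intuitively, one can descend through a layer without reading a symbol: an unguarded edge from $e$ to $f$ satisfies $\mathrm{first}(f)\subseteq\mathrm{first}(e)$. The following examples show the scope of the definition.

- Every $k$-ORE is $k$-layered, since different forks above $p$ yield different further occurrences of its symbol.
- Every expression whose sums and products are nested fewer than $k$ deep is $k$-layered.
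- Every product of SOREs is $2$-layered. One such product is $a^{j+1}$, which is equivalent to no $j$-ORE, because a Glushkov automaton for a finite language is acyclic. So no occurrence bound covers the deterministic $2$-layered languages.
- The expressions $s_1=(ab)^+$ and $s_{i+1}=((s_i\,c)^+b)^+$ are deterministic and $3$-layered, although their nesting depth and their numbers of occurrences are unbounded.

Every expression is $k$-layered for some $k$. By [4, Theorem 1.4], a learner therefore has to be given a bound on $k$.

### 1.2 Outline and Contributions

Our main result is the following.

**Theorem 1.3.** *There is an algorithm that, given $k\ge1$ and a sample $S$, returns a deterministic expression $M_k(S)$, stored with shared subexpressions, such that:*

1. *$M_k$ learns the deterministic $k$-layered expressions.*
2. *Apart from reading $k$, the running time is bounded by a polynomial in $\|S\|$ that depends neither on $k$ nor on the alphabet.*
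3. *A target with $m\geq1$ positions and $n$ distinct symbols has a characteristic sample of size at most $25\,k\,n\,N^4(6nN^2)^k$, where $N=m+1$. For fixed $k$ this is $O(m^{3k+5})$.*

Shared subexpressions correspond to parameter entities in DTDs and to named groups in XML Schema. Written out in full, the output may be exponentially longer, and it need not be $k$-layered. Proper learning is possible from the same samples, but we do not obtain it in polynomial time (Corollary 4.7).

Section 3 gives lower bounds. In particular, the coefficient $3$ in the exponent of item 3 cannot be reduced by any learner, whatever its running time or output format. Section 4 presents the algorithm and proves Theorem 1.3.

## 2. Related Work

**Schema inference.** The closest work is [4]. Besides the enumeration learner, it contains a practical heuristic based on hidden Markov models, and an exponential sample lower bound when $k$ grows linearly with the alphabet. Polynomial algorithms for SOREs were given by Bex, Neven, Schwentick and Vansummeren [5] and by Freydenberger and Kötzing [9].

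**Learning from samples.** Learning in the limit is due to Gold [10], and the requirement of polynomial time and data to de la Higuera [12]. Our lower bounds use the tell-tale argument of Angluin [1], in the form found in [4, Theorem 3.2].

**Learning from queries.** We build hypotheses from a variant of Angluin's observation tables [2]. The entries are lengths of shortest completions, a weak form of the correction queries of Becerra-Bonache, Dediu and Tîrnăucă [3]. Tîrnăucă and Knuutila [13] learn $k$-reversible languages from such queries, and Tîrnăucă and Kobayashi [14] relate them to positive data. Placing the answers to a learner's queries in a sample is a technique of Goldman and Mathias [11]. Checking a hypothesis on a finite set of words is familiar from conformance testing [8]. Our contribution to this scheme is a polynomial test set that is complete for deterministic $k$-layered targets.

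**Structure of expressions.** Brüggemann-Klein and Wood [6] characterized the languages of deterministic expressions, and our final translation is their construction. Uniform entry and exit properties of Glushkov automata, like those in Lemma 4.1, also underlie [6] and the work of Caron and Ziadi [7].

## 3. Basic results

We first establish how much data any learner needs.

**Lemma 3.1.** *Let $M$ learn $\mathcal R$, and let $r,s\in\mathcal R$ with $L(s)\subsetneq L(r)$. Every characteristic sample for $r$ contains a word outside $L(s)$.*

*Proof.* Otherwise $S_r\cup S_s$ lies in both languages, and $M(S_r\cup S_s)$ is equivalent to both $r$ and $s$. ∎

The next construction hides three independent choices in each layer that contains a fork.

**Theorem 3.2.** *Let $k\ge4$ and $n\ge2$. There is a SORE with $3(k-3)n+2$ positions whose characteristic samples have size at least $n^{3k-9}$, for every learner of the deterministic $k$-layered expressions.*

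*Proof.* **The target.** Let $h=k-3$ and $r_0=\mathtt0+\mathtt1$. For each level $j=1,\dots,h$, take fresh disjoint alphabets $X$, $Y$ and $C=\{c_1,\dots,c_n\}$ of $n$ symbols each. With $I=r_{j-1}$, put
$$U=(Y\cdot I)^*,\qquad B_0=X\cdot U,\qquad D_s=B_{s-1}\cdot c_s,\qquad B_s=D_s^+\quad(1\le s\le n),$$
and let $r_j=B_n$. The target is the SORE $r_h$.

**Equivalent expressions.** Let $\sigma$ choose a triple $(t,a,b)\in\{1,\dots,n\}\times X\times Y$ at each level. Set $r_0^\sigma=r_0$. With $J=r_{j-1}^\sigma$, define
$$Q_1=(X-\{a\})\cdot U,\qquad F=((Y-\{b\})\cdot I\cdot U)?,\qquad Q_2=\big(a\cdot(b\cdot J)^*\big)\cdot F,$$
$$R=c_1\cdot D_1^*\cdot c_2\cdots D_{t-1}^*\cdot c_t,\qquad W=D_t\cdot\big((Q_1+Q_2)\cdot R\big)^*.$$
Here $R$ is a single product, or just $c_1$ if $t=1$. Obtain $r_j^\sigma$ from $B_n$ by replacing its subexpression $B_t$ by $W$.

We show by induction that $r_j^\sigma$ is deterministic and equivalent to $r_j$. Regard each copy of $I$ or $J$ as an occurrence of one symbol $\square$. In both expressions, every position then has exactly one successor for each symbol listed below, and no others.

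| symbol of the position | symbols of its successors |
|---|---|
| in $X$, or $\square$ | $Y\cup\{c_1\}$ |
| in $Y$ | $\square$ |
| $c_s$ | $X$, and $c_{s+1}$ if $s<n$ |

In both, the first positions consist of one position for each symbol of $X$, and the last positions are those carrying $c_n$. So the two are deterministic and equivalent. Substituting $I$ and $J$ back preserves this, because they are equivalent, deterministic and non-nullable, they use only symbols of lower levels, and $\square$ never follows $\square$.

**Counting layers.** Consider a path in $r_j^\sigma$, up to the point where it ends or enters $J$. It has no fork outside $W$. If it goes from $W$ to the left operand $D_t$, which is a SORE, it has at most one fork.

Otherwise it takes the guarded edge to the right operand of $W$. The layer opened by this edge continues along unguarded edges as far as $Q_1$ or $a\cdot(b\cdot J)^*$. There are no forks inside $Q_1$, and none inside $a\cdot(b\cdot J)^*$ except within $J$. Hence a path that enters $J$ has forks in just one layer at this level. A path that enters $R$ or $F$ takes at most two more guarded edges before it reaches a SORE, so it has forks in at most three layers.

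Altogether, a path in $r_h^\sigma$ has forks in at most $(h-1)+3=k-1$ layers.

**Counting prefixes.** Let $p_\sigma$ be the occurrence of $\mathtt1$ in $r_h^\sigma$ reached by entering $J$ at every level. Deleting this summand gives a deterministic $k$-layered expression. It accepts exactly those words of $L(r_h)$ whose run in $r_h^\sigma$ avoids $p_\sigma$, and these form a proper subset of $L(r_h)$. By Lemma 3.1, some word in a characteristic sample for $r_h$ has a prefix $u_\sigma$ leading to $p_\sigma$.

This prefix determines $\sigma$. Indeed, at each level, $J$ is entered only from the $b$ displayed in $Q_2$. That position is entered only from $J$ or from the displayed $a$, and all predecessors of that $a$ carry $c_t$. Thus $b$, $a$ and $c_t$ are the last symbols of $u_\sigma$ from $Y$, $X$ and $C$, respectively. The sample therefore has at least $n^{3h}$ distinct prefixes, and so has size at least $n^{3h}$. ∎

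The exponent must grow linearly in $k$ even if only $k$-OREs are to be learned.

**Proposition 3.3.** *Let $|A|=n\ge k\ge2$. For every learner of the deterministic $k$-OREs, a characteristic sample for $A^*$ has at least $n(n-1)\cdots(n-k+2)$ words.*

*Proof.* Let $w=a_1\cdots a_{k-1}$ consist of distinct symbols. The SORE $e_i=((A-\{a_i\})\,a_i^*)^+$ accepts the nonempty words that do not start with $a_i$. Put $t_{k-1}=e_{k-1}?$ and $t_i=(e_i+a_it_{i+1})?$ for $i<k-1$. Then $t_1$ is a deterministic $k$-ORE for $A^*-wA^*$. By Lemma 3.1, the sample meets each of the disjoint sets $wA^*$. ∎

Finally, determinism cannot be dropped from Theorem 1.3.

**Theorem 3.4.** *Let $|A|=2n\geq4$. For every learner of all $11$-OREs, deterministic or not, a characteristic sample for $A^*$ has at least $(n!)^2$ words.*

*Proof.* Consider pairs $(u_1,v_1),\dots,(u_n,v_n)$ made of $2n$ distinct symbols. Let $f_1=u_1$ and $f_{i+1}=f_i\cdot v_{i+1}?+u_{i+1}$. Add to $f_n$ the same expression for the reverse order of the pairs. The resulting sum uses each symbol at most twice. It accepts every $u_i$ and every $u_iv_j$ with $j\ne i$. Each of its words consists of some $u_i$ followed by symbols $v_j$ with $j\neq i$.

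Split $A$ into halves $X$ and $Y$, and choose orderings $x_1,\dots,x_n$ and $y_1,\dots,y_n$ of them. Let $E$ be the above sum for the pairs $(x_i,y_i)$. Let $E'$ be the sum for the pairs $(y_i,x_{i+1})$, where $x_{n+1}=x_1$. Then
$$A^*\big(E\,(XA^*)?+E'\,YA^*+(Y-\{y_n\})\big)+\big((A-\{x_1\})A^*\big)?$$
is an $11$-ORE. We claim that its language is $A^*-w^+$, where $w=x_1y_1\cdots x_ny_n$.

A rejected word must start with $x_1$, end with $y_n$, and alternate between $X$ and $Y$. Moreover, each $x_i$ in it must be followed by $y_i$, and each non-final $y_i$ by $x_{i+1}$. So it belongs to $w^+$.

Conversely, inside a word of $w^+$, the expressions $E$ and $E'$ can match only single symbols, and the required continuation is then absent. The remaining summands do not match either. This proves the claim.

The $(n!)^2$ sets $w^+$ are disjoint, so Lemma 3.1 gives the bound. ∎

## 4. The Learning Algorithm

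For a nonempty language $L$ over a nonempty alphabet $A$, define the *distance* of a word $x$ by
$$d_L(x)=\min\{|v| : xv\in L\},$$
with $\min\emptyset=\infty$. Call $x$ *live* if its distance is finite. We first assume that the learner can ask for values of $d_L$. Section 4.4 removes this assumption.

### 4.1 Distances in Glushkov Automata

Let $G$ be the Glushkov automaton of a deterministic expression $r$ with at least one position. Every state $x$ lies on an accepting run. Write $d(x)$ for the length of a shortest path from $x$ to a final state. The next lemma shows that distances reveal where a subexpression can be left.

**Lemma 4.1.** *Let $e$ be a subexpression of $r$.*

(a) *If a state outside $\mathrm{pos}(e)$ has a successor in $\mathrm{pos}(e)$, then its successors there are exactly $\mathrm{first}(e)$.*

(b) *A position of $e$ that is final, or has a successor outside $\mathrm{pos}(e)$, belongs to $\mathrm{last}(e)$. All members of $\mathrm{last}(e)$ have the same successors outside $\mathrm{pos}(e)$, and all or none of them are final.*

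(c) *There is a number $\nu(e)$ such that $d(x)\ge\nu(e)$ for all $x\in\mathrm{pos}(e)$, with equality exactly when $x\in\mathrm{last}(e)$.*

(d) *Let $f$ be an operand of $e$. If an accepting run enters $\mathrm{pos}(e)$ from a state $x\notin\mathrm{pos}(e)$, then $x$ or some later state of the run has transitions to all of $\mathrm{first}(f)$.*

*Proof.* By induction up the syntax tree, for each $e'$ containing $e$, the set $\mathrm{first}(e')\cap\mathrm{pos}(e)$ is empty or equals $\mathrm{first}(e)$. The same holds for $\mathrm{last}$. Transitions between positions arise at products and iterations, in complete blocks $\mathrm{last}(f_1)\times\mathrm{first}(f_2)$, where $f_1,f_2$ are operands of the node. One with exactly one end in $\mathrm{pos}(e)$ arises strictly above $e$. Together with the definitions of the initial transitions and final states, this gives (a) and (b).

For (c), let $\nu(e)=0$ if the members of $\mathrm{last}(e)$ are final. Otherwise let $\nu(e)$ be one more than the least distance of their successors outside $\mathrm{pos}(e)$. A path from $x$ to a final state must stop in $\mathrm{pos}(e)$ or leave it. By (b), it first has to reach $\mathrm{last}(e)$, and the statement follows.

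For (d), if the edge from $e$ to $f$ is unguarded, then $x$ will do, by (a). Otherwise group the operands to the left of $f$ into one subexpression $u$. This does not change $G$. As $u$ is not nullable, $\mathrm{first}(e)=\mathrm{first}(u)$. The run thus enters $\mathrm{pos}(u)$, and by (b) it visits $\mathrm{last}(u)$. Each state of $\mathrm{last}(u)$ has transitions to all of $\mathrm{first}(f)$. ∎

### 4.2 Learning a Deterministic Automaton

**Hypotheses.** The learner maintains a finite set $V$ of words with $\varepsilon\in V$. The *row* of a word $x$ consists of its last symbol, or a special marker if $x=\varepsilon$, together with the tuple $(d_L(xv))_{v\in V}$.

The hypothesis $H$ is built by breadth-first search from $\varepsilon$. Its states are the rows found. The first word found with a given row is the *access word* of that row. For every access word $u$ and every $a\in A$ with $ua$ live, $H$ has an $a$-transition from $\mathrm{row}(u)$ to $\mathrm{row}(ua)$.

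Each state $h$ records the distance $d(h)$ of its access word, and $h$ is final if $d(h)=0$. A state with $d(h)>0$ has a successor of distance $d(h)-1$. Hence every state can reach a final state, and $d(h)<|H|$, where $|H|$ is the number of states. All transitions into a given state read the same symbol.

A live word $x$ *passes* if its row is a state of $H$, with access word $u$ say, and $\mathrm{row}(xa)=\mathrm{row}(ua)$ for all $a\in A$. The empty word passes. Induction on $|x|$ gives:

> (∗) If $H$ can read $x$ and all proper prefixes of $x$ pass, then $x$ is live and leads in $H$ to $\mathrm{row}(x)$.

**Routes.** We would like to walk to a given row without leaving a subexpression of the unknown target. The following short list of paths will turn out to contain such a walk. Throughout, ties are broken by a fixed rule.

A path in $H$ is a *$\nu$-path* if all its states, except possibly the last, have distance greater than $\nu$. Let $R_\nu(h)$ be the set of states reachable from $h$ by a $\nu$-path. It contains $h$.

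**Definition 4.2.** The *routes* from $h$ to $g$ are the following paths, for $0\le\nu<|H|$.

1. If $g\in R_\nu(h)$, take a shortest $\nu$-path from $h$ to $g$.
2. Consider each state $h'\notin R_\nu(h)$ that has a predecessor $h^*\in R_\nu(h)$ with $d(h^*)=\nu$, and fix one such $h^*$. Call a transition *blocked* if it leads from a state of distance $\nu$ to a successor of $h^*$. Take a shortest $\nu$-path from $h$ to $h^*$, then the transition to $h'$, and then a shortest path from $h'$ to $g$ without blocked transitions, provided there is one.

A *probe* from $h$ via $g$ is the word read along a route from $h$ to $g$, followed by a shortest word leading from $g$ to a final state.

In item 2, a given $h'$ qualifies for at most one $\nu$. Indeed, if it qualifies for $\nu$, then $h'\in R_\mu(h)$ for all $\mu<\nu$. So there are at most $2|H|$ probes from $h$ via $g$. Each has length at most $3|H|-2$, and all can be computed in polynomial time.

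**Tests.** For each state $g$, let $T_0(g)=\{\varepsilon\}$. Obtain $T_{i+1}(g)$ from $T_i(g)$ by adding all words $xaz$ such that

- $x\in T_i(g)$ and $a\in A$;
- $xa$ leads in $H$ to some state $h$; and
- $z$ is a prefix of a probe from $h$ via $g$.

These sets are prefix-closed, and $H$ can read all their words. The *tests* are the words in the sets $T_k(g)$.

**Algorithm 1.**

1. Set $V=\{\varepsilon\}$.
2. Build $H$.
3. For each state $g$, generate $T_1(g),\dots,T_k(g)$, stopping early if two consecutive sets coincide. Check each new word before generating any extension of it.
4. As soon as a word $x$ fails to pass, let $u$ be the access word of its row, which exists by (∗). Choose $a\in A$ and $v\in V$ with $d_L(xav)\ne d_L(uav)$. Add $av$ to $V$ and return to step 2.
5. If all tests pass, return $H$.

**Lemma 4.3.** *Let $n=|A|$. Suppose that the pair consisting of the last symbol of $x$ and the language $\{v: xv\in L\}$ takes at most $N$ values on live words $x$, including $\varepsilon$. Then Algorithm 1 builds at most $N$ hypotheses, each with at most $N$ states. It asks for at most $4nN^3(6nN^2)^k$ distinct distances, all of words of length at most $k(3N-1)+N$.*

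*Proof.* The pair determines the row, so live words have at most $N$ rows. Step 4 separates two live words that had the same row, and it merges no rows. It is therefore executed at most $N-1$ times. It follows that $|V|\le N$, and that the words in $V$ and the access words are shorter than $N$.

For each hypothesis,
$$|T_{i+1}(g)|\le\big(1+n\cdot2N(3N-1)\big)\,|T_i(g)|\le 6nN^2\,|T_i(g)|,$$
and tests have length at most $k(3N-1)$. Rows are needed only for access words, tests, and their extensions by one symbol. These are at most $(n+1)(N+N(6nN^2)^k)\le4nN(6nN^2)^k$ words. Each row takes at most $N$ queries, and there are at most $N$ hypotheses. ∎

We now come to the central step.

**Theorem 4.4.** *Let $L=L(r)$, where $r$ is deterministic and $k$-layered and has at least one position. If all tests pass, then $L(H)=L$.*

*Proof.* Let $G$ be the Glushkov automaton of $r$. All words leading to a state $s$ of $G$ have the same row $\lambda(s)$. Either all of them pass, and we call $s$ *good*, or none does, and we call $s$ *bad*.

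A good state $s$ has transitions on the same symbols as $\lambda(s)$, and $\lambda$ maps the transitions of $s$ to those of $\lambda(s)$. Moreover, $\lambda$ preserves distances, and hence finality. It thus suffices to show that all states are good. By assumption, the run of a test in $G$ visits only good states, so $\lambda$ maps it to the run of that test in $H$.

Suppose that a bad state exists. Let $P=p_0p_1\cdots p_\ell$ be a shortest path from $\mathit{src}$ to a bad state $p=p_\ell$. Then $\ell\ge1$, and $p_0,\dots,p_{\ell-1}$ are good. So $\lambda$ maps $P$ to a path of $H$, ending in $g=\lambda(p)$.

For a subexpression $e$ containing $p$, let $y_e$ be the first state of $P$ in $\mathrm{pos}(e)$. By Lemma 4.1(a), $y_e\in\mathrm{first}(e)$. Also, $P$ stays in $\mathrm{pos}(e)$ from $y_e$ on. Otherwise it would re-enter at a position of $\mathrm{first}(e)$, which the predecessor of $y_e$ on $P$ reaches directly, and $P$ would not be shortest.

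**Claim.** *Let $e$ contain $p$. Suppose that $xa$ leads to $y_e$, where $x\in T_i(g)$, $a\in A$ and $i<k$. Then some route from $\lambda(y_e)$ to $g$, when followed in $G$ from $y_e$, stays in $\mathrm{pos}(e)$.*

Write $y_e=p_j$, $h=\lambda(y_e)$, $\nu=\nu(e)$ and $R=R_\nu(h)$. Note that $\nu\le d(h)<|H|$. The word $xa$ followed by the word of any route from $h$ to $g$ is a test. Each route can therefore be followed in $G$, through good states that $\lambda$ maps to the states of the route. By Lemma 4.1(b) and (c), no transition leaves $\mathrm{pos}(e)$ from a state of distance greater than $\nu$. So if $g\in R$, the route in item 1 of Definition 4.2 proves the claim.

Now suppose that $g\notin R$. Let $B$ be the set of states in $R$ of distance $\nu$. Call an index $t$ with $j\le t\le\ell$ *marked* if

- $\lambda(p_t)\in R$; or
- $t>j$, $d(p_{t-1})=\nu$, and $\lambda(p_t)$ is a successor of a state in $B$.

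The index $j$ is marked. Let $t$ be the largest marked index, and put $h'=\lambda(p_t)$.

We have $h'\notin R$. For otherwise $t<\ell$, and $d(p_t)\ge\nu$ because $p_t\in\mathrm{pos}(e)$. If $d(p_t)>\nu$, then $\lambda(p_{t+1})\in R$. If $d(p_t)=\nu$, then $h'\in B$. In both cases $t+1$ would be marked.

Consequently $p_{t-1}\in\mathrm{last}(e)$, and $h'$ qualifies in item 2 of Definition 4.2. Let $h^*\in B$ be the predecessor fixed there. By the maximality of $t$, the path $\lambda(p_t)\cdots\lambda(p_\ell)$ has no blocked transition. So the route for $\nu$ and $h'$ exists. We follow its three parts in $G$.

1. The $\nu$-path stays in $\mathrm{pos}(e)$. It ends in a good state $s^*$ with $\lambda(s^*)=h^*$. Since $d(s^*)=\nu$, we have $s^*\in\mathrm{last}(e)$.
2. The next transition reads the symbol $b$ of $p_t$. If it left $\mathrm{pos}(e)$, its target would also be a $b$-successor of $p_{t-1}$, by Lemma 4.1(b). But $G$ is deterministic, and the $b$-successor of $p_{t-1}$ is $p_t\in\mathrm{pos}(e)$.
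3. Suppose that the last part leaves $\mathrm{pos}(e)$ by a transition $s\to s'$. Then $d(s)=\nu$, and $s'$ is also a successor of $s^*$, by Lemma 4.1(b). So $\lambda(s')$ is a successor of $h^*$, and $\lambda(s)\to\lambda(s')$ is blocked. This contradicts the definition of the route.

This proves the claim.

We now descend the syntax tree towards $p$. For $i=0,\dots,k$ we construct a subexpression $e_i$ containing $p$ and a word $x_i\in T_i(g)$ such that:

(i) $e_i$ is the root or the lowest node of a layer of the path to $p$, and at least $i$ layers above $e_i$ contain a fork;

(ii) $x_i$ leads in $G$ to a predecessor of $y_{e_i}$.

Start with $e_0=r$ and $x_0=\varepsilon$. For $i<k$, write $y=y_{e_i}$ and let $a$ be its symbol. The claim yields a route that leads from $y$ to some $q\in\mathrm{pos}(e_i)$ with $\lambda(q)=g$. Then $q$ carries the same symbol as $p$. However, $q$ is good, so $q\ne p$.

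Let $e$ be the smallest subexpression containing both $p$ and $q$, and let $f$ be its operand containing $p$. The edge from $e$ to $f$ is a fork below $e_i$. Let $e_{i+1}$ be the lowest node of the layer containing this edge. Then (i) holds. The edges from $f$ down to $e_{i+1}$ are unguarded, so $y'=y_{e_{i+1}}$ belongs to $\mathrm{first}(f)$.

Let $z$ be the probe that extends our route, and let $y^-$ be the predecessor of $y$ on $P$. Consider the accepting run that follows $P$ up to $y$ and then reads $z$. It visits $y^-\notin\mathrm{pos}(e)$ and later $q\in\mathrm{pos}(e)$. By Lemma 4.1(d), $y^-$ or a later state of this run has a transition to $y'$.

If a later state does, it is reached by $x_iaz'$ for some prefix $z'$ of $z$. We take this word as $x_{i+1}\in T_{i+1}(g)$. If $y^-$ does, then $y'=y$, because $y'$ does not precede $y$ on $P$ and $P$ is shortest. We then take $x_{i+1}=x_i$. In both cases (ii) holds.

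For $i=k$, condition (i) gives $k$ layers with forks above $p$. This is impossible, since $r$ is $k$-layered. ∎

### 4.3 Translating Automata into Expressions

We recall the terminology of [6] for deterministic automata with partial transition functions.

An *orbit* is a strongly connected component. Its *gates* are those of its states that are final or have a transition leaving it. An automaton has the *orbit property* if, within each orbit, all gates agree on finality and on the transitions leaving the orbit. The *orbit language* of a state $q$ is accepted by its orbit, with $q$ initial and the gates final.

A symbol $a$ is *consistent* if all final states have an $a$-transition to one common state $f(a)$. For a set $C$ of consistent symbols, the *$C$-cut* deletes these transitions for all $a\in C$. Call a language *deterministic* if some deterministic expression defines it.

**Theorem 4.5 (Brüggemann-Klein and Wood [6]).** *Let $D$ be a minimal deterministic automaton and $C$ a possibly empty set of consistent symbols. Then $L(D)$ is deterministic if and only if the $C$-cut has the orbit property and all its orbit languages are deterministic. If $L(D)$ is deterministic and $D$ is a single orbit with at least one transition, then $D$ has a consistent symbol.*

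Their construction of an expression takes polynomial time when subexpressions are shared.

**Proposition 4.6.** *Given a deterministic automaton, one can decide in polynomial time whether its language is deterministic and, if so, compute a deterministic expression for it with shared subexpressions.*

*Proof.* Minimize the automaton and check the orbit property. We compute an expression $E_q$ for every state $q$, treating the orbits in reverse topological order:
$$E_q=O_q\cdot\Big(\sum_a a\cdot E_{q_a}\Big).$$
Here $O_q$ defines the orbit language of $q$. The sum ranges over the symbols $a$ on which the gates leave the orbit, and $q_a$ is the state reached. It includes $\varepsilon$ if the gates are final.

To find the $O_q$, merge equivalent states of the orbit, taken with its gates final. If it has no transition, let $O_q=\varepsilon$. Otherwise check that its set $C$ of consistent symbols is nonempty and that its $C$-cut has the orbit property. Compute expressions $E'_q$ for the states of the cut in the same way, and put
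$$O_q=E'_q\cdot\Big(\sum_{a\in C}a\cdot E'_{f(a)}\Big)^*.$$

By Theorem 4.5, all checks succeed if the language is deterministic. Conversely, if they succeed, the expressions are correct by construction. They are deterministic because a gate has no transition inside its orbit on an exit symbol, and a final state of the cut has no transition on a symbol of $C$.

One recursive call serves all states of an orbit. The automata at a given recursion depth thus have, in total, no more states than the input. Each cut deletes a transition, so the depth is at most the number of transitions. Storing each $E_q$ and $O_q$ once gives the polynomial bound. ∎

### 4.4 The whole Algorithm

The learner $M_k$ treats the sample as if it were the target language.

**Algorithm 2.**

1. If $S=\emptyset$ or $S=\{\varepsilon\}$, return $\emptyset$ or $\varepsilon$, respectively.
2. Run Algorithm 1 over $A=\Sigma(S)$ with the distances $d_S$, obtaining $H$.
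3. If $S\subseteq L(H)$ and $L(H)$ is deterministic, return the expression of Proposition 4.6. Otherwise return $\Sigma(S)^*$.

*Proof of Theorem 1.3.* The output is always deterministic and accepts all words of $S$.

For the running time, observe that the words that are live for $S$ are its prefixes, of which there are at most $\|S\|$. Lemma 4.3 therefore bounds both the number of hypotheses and their numbers of states by $\|S\|$. By (∗), every test that is actually generated is live. Hence the generated part of each $T_i(g)$ has at most $\|S\|$ words, and step 3 of Algorithm 1 performs at most $\|S\|$ rounds for each $g$, whatever $k$ is. Rows, probes and the final translation take polynomial time. This proves item 2.

Now let $r$ be deterministic and $k$-layered. The targets $\emptyset$ and $\varepsilon$ are handled by step 1, so assume that $r$ has $m\geq1$ positions and $n$ symbols. Run Algorithm 1 over the alphabet of $r$ with the true distances $d_{L(r)}$. Lemma 4.3 applies with $N=m+1$, and by Theorem 4.4 the resulting automaton accepts $L(r)$. Let $S_r$ consist of

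- one word $xv\in L(r)$ with $|v|=d_{L(r)}(x)$, for each live word $x$ queried in this run; and
- one shortest word of $L(r)$ whose run visits $p$, for each position $p$.

Let $S_r\subseteq S\subseteq L(r)$. Then $S$ and $r$ have the same alphabet. For every word $x$ queried in the run, $d_S(x)\ge d_{L(r)}(x)$ because $S\subseteq L(r)$, and $d_S(x)\le d_{L(r)}(x)$ because $S_r\subseteq S$. Algorithm 1 thus receives the same answers from $S$ as from $L(r)$, and it returns the same automaton. This proves item 1.

By Lemma 4.3, $S_r$ has at most $4nN^3(6nN^2)^k+m\le5nN^3(6nN^2)^k$ words. Finite distances are less than $N$, so each of these words $w$ satisfies $|w|+1\le k(3N-1)+2N\le5kN$. Multiplying the two bounds gives item 3. ∎

The same samples suffice under the stricter definition of [4].

**Corollary 4.7.** *For every fixed $k$:*

1. *The deterministic $k$-layered expressions have a proper learner with characteristic samples of size $O(m^{3k+5})$, where $m$ is the number of positions of the target.*
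2. *The deterministic $k$-OREs have a proper learner with characteristic samples of size $O(n^{3k+5})$, where $n$ is the number of symbols of the target.*

*No polynomial time bound is claimed for these two learners.*

*Proof.* Replace step 3 of Algorithm 2 as follows. If $S\subseteq L(H)$, search for an expression of the class that is equivalent to $H$, uses only symbols of $\Sigma(S)$, and has at most $\|S\|$ positions. The search is finite once stacked unary operators are collapsed. Return the expression if one is found, and return $\Sigma(S)^*$ in all other cases.

If $S\supseteq S_r$, then every position of $r$ is reached by a prefix of a word in $S$. By determinism these prefixes are distinct, so $m\le\|S\|$. Hence the search succeeds whenever $S_r\subseteq S\subseteq L(r)$. For item 2, use $m\le kn$. ∎

## 5. Conclusions

Deterministic expressions can be learned efficiently from positive data without a bound on how often a symbol occurs. It suffices to bound the number of layers in which its occurrences separate. For deterministic $k$-layered targets with $m$ positions and fixed $k$, the optimal worst-case size of characteristic samples is $m^{3k\pm O(1)}$, and a polynomial-time learner attains it.

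Two questions are not settled here. For the smaller class of deterministic $k$-OREs, our bounds place the optimal exponent of the alphabet size between $k-1$ and $3k+5$. Also, our polynomial-time learner relies on shared subexpressions, and we do not know whether it can be made to return expressions that are short when written out. We have not evaluated the algorithm experimentally.
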